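# Which Label Noise Can Embedding Learning Tolerate? A Computational Trichotomy

Claude

*Autonomous unpublished manuscript*

## Abstract

Embeddings are often trained on labels whose errors depend on both the class and the input. We determine for which noise models an embedding with small clean triplet or marginal risk can be learned efficiently. A noise model assigns to each class a convex set of possible label distributions. The input distribution is arbitrary, and some linear embedding of norm $B$ fits the clean classes. If no set meets the affine hull of another, risk $\epsilon$ is reachable in polynomial time. If the sets are disjoint but this condition fails, the statistical query complexity is $B^{\Theta(\log(1/\epsilon))}$ in dimension polynomial in $B$. If two sets intersect, learning is impossible. In particular, uniform flips at an unknown, input-dependent rate are hard for two classes, but easy for $K\ge3$ classes at all rates bounded away from the optimal threshold $1-1/K$. For multiclass linear classifiers with small margin, the same condition separates quasi-polynomial from exponential complexity.

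## 1. Introduction

An embedding is trained so that distances between inputs reflect their classes. The triplet loss and the marginal loss do this by comparing examples with equal and unequal labels. When labels are collected automatically, many comparisons are wrong. The errors are also uneven: some classes are confused more often than others, and some inputs are harder to label.

Le and Odobez [1] asked what can be guaranteed for these losses under label noise. They wrote down a general input-dependent model, then analyzed uniform flips at a constant rate. Their conditions concern whether a clean minimizer remains a minimizer. This leaves open the general model, and whether a good embedding can actually be found:

*For which kinds of label noise can one efficiently learn an embedding that is as good as one learned from clean labels?*

We answer this question for every convex noise model, assuming that a linear embedding of norm $B$ fits the clean classes. Let $\mathcal N_c$ be the set of label distributions that an input of class $c$ may have. The deciding condition is

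$$\mathcal N_j\cap\operatorname{aff}(\mathcal N_i)=\emptyset\quad\text{for all }i\ne j,\tag{1}$$

where $\operatorname{aff}$ denotes the affine hull. We prove the following.

- Under (1), clean risk $\epsilon$ is reachable in polynomial time. Every other model has quasi-polynomial statistical query complexity or is unlearnable (Theorem 1). For retrieval, the learner need not know the noise model (Proposition 4).
- For uniform flips at an input-dependent rate and $K\ge3$ classes, a simple perceptron recovers the true classes with a bound polynomial in all parameters (Theorem 2). For $K=2$ this model is Massart noise, which is hard.
- Condition (1) also governs multiclass linear classifiers with small margin, where the gap between the two sides is exponential (Theorem 3).

Section 7 derives exact noise-rate thresholds and extends the upper bounds to networks with a linear bottleneck.

## 2. Related work

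One line of work studies whether noise preserves risk minimizers. Ghosh et al. [2] do so for symmetric classification losses, including uniform flips at an input-dependent rate when the clean risk is zero. Embedding losses are treated in [1, 3, 4]. These results describe minimizers and give no running-time guarantee.

Our noise model comes from Wu, Grama and Szpankowski [5]. They show that separation between the convex sets governs learnability when computation is unlimited. Our results are a computational counterpart of theirs.

Efficient distribution-free methods for class-conditional noise usually invert the noise matrix [6, 7]. Without a margin, a singular matrix can make three-class linear classification hard [8]. A recent robust algorithm for that problem assumes Gaussian inputs [9]. For binary Massart noise, efficient algorithms reach a noisy error close to the *upper bound* on the noise rate [10, 11]. Recovering the true classifier is hard for statistical query algorithms [12, 13, 14]. We know of no earlier classification of general noise models by complexity, or of the contrast between two and three classes in Theorem 2.

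Several of our tools are known. Proposition 3 is a form of defensive forecasting [16, 17]. The inverse-score weights in Theorem 2 are related to those of [11]. Section 6 uses Newman's rational approximation [18] in the manner of [19, 20]. Our lower bounds hide a rare class by moment matching, as in [12–15], with a correction step in the style of Razborov and Sherstov [21]. The main new ingredients are condition (1), the certificate it yields (Proposition 2), and the update rule of Theorem 2. All proofs are included.

## 3. Preliminary

### 3.1. Embedding learning

Inputs follow an arbitrary distribution on a subset $X$ of the unit ball of $\mathbb R^n$. Each has a true class $y(x)\in[K]$, where $K\ge2$. Classes may be unbalanced or empty.

For an embedding $g$ into a Euclidean unit ball, let $d(x,x')=\|g(x)-g(x')\|$. The triplet and marginal losses are

$$l_{\rm tri}=[d(x,x^+)-d(x,x^-)+\alpha]_+,\qquad l^\pm=[\pm(d(x,x')-\beta)+\alpha]_+ .$$

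We fix $0<\alpha<\beta$ with $\alpha+\beta\le\sqrt2$. Over independent inputs, the **clean risks** are

$$R_{\rm tri}(g)=\mathbb E\big[\mathbf 1\{y=y^+\ne y^-\}\,l_{\rm tri}\big],\qquad R_{\rm mar}(g)=\mathbb E\big[\mathbf 1\{y=y'\}\,l^++\mathbf 1\{y\ne y'\}\,l^-\big].$$

Every statement about clean risk holds for either one.

If a classifier $\hat c$ has error $\eta$ against $y$, the embedding $g(x)=e_{\hat c(x)}$ has clean risk at most $9\eta$. Indeed, all losses are at most $3$, and they vanish on correctly classified tuples. For upper bounds it therefore suffices to recover the classes.

**Definition 1.** The data are *$B$-embeddable*, for $B\ge2$, if some matrix $A$ with $\|A\|_F\le B$ maps $X$ into the unit ball and has zero triplet loss on every $(x,x^+,x^-)\in X^3$ with $y=y^+\ne y^-$.

The output dimension of $A$ is unrestricted. Zero marginal loss implies zero triplet loss.

### 3.2. Label noise

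Observed labels lie in $[L]$, where usually $L=K$. Let $\Delta\subset\mathbb R^L$ be the probability simplex.

**Definition 2.** A *noise model* is a list of nonempty compact convex sets $\mathcal N_1,\dots,\mathcal N_K\subset\Delta$. The observed label $\hat y$ of $x$ is drawn from $q(x)$, an arbitrary unknown measurable function with $q(x)\in\mathcal N_{y(x)}$. The model is *affinely separated* if (1) holds. In that case we put

$$\sigma=\min_{i\ne j}\operatorname{dist}(\mathcal N_j,\operatorname{aff}\mathcal N_i)\in(0,\sqrt2].$$

For class-conditional noise, each set is a point. For a fixed confusion pattern at an input-dependent rate, each set is a segment.

### 3.3. Cost of learning

A learner receives independent examples $(x,\hat y)$. Unless stated otherwise, it knows $B$ and the noise model. We count arithmetic operations, and treat nearest-point computations for the fixed sets $\mathcal N_c$ and their projections as single steps.

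Lower bounds use the statistical query (SQ) model [22] with queries on tuples [23]. A learner with *batch size* $b$ adaptively chooses $[-1,1]$-valued functions of $b$ independent examples. It receives their expectations up to an adversarial error $\tau\le1$. Its *cost* is the number of queries divided by $\tau^2$. This covers gradient descent on pair or triplet losses, with any mining rule inside a batch, when bounded gradients are known to accuracy $\tau$. Our upper bounds use $b=1$.

## 4. Embedding learning under general label noise

**Theorem 1.** *Fix a noise model and $\alpha,\beta$. All constants may depend on them. Consider reaching expected clean risk $\epsilon\le1/2$ on all $B$-embeddable data.*

*(a) If the model is affinely separated, $B^{O(1)}/\epsilon^2$ examples and time $\operatorname{poly}(n,B,1/\epsilon)$ suffice. So does SQ cost $\operatorname{poly}(n,B,1/\epsilon)$.*

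*(b) If the sets are pairwise disjoint but not affinely separated, time and SQ cost $(nB)^{O(\log(1/\epsilon))}$ suffice. Conversely, there is a constant $C$ such that, for small $\epsilon$ and $B\ge C\log^2(1/\epsilon)$, every SQ learner has cost at least*

$$C^{-b}B^{\Omega(\log(1/\epsilon))}$$

*in some dimension $n\le B^2$. This holds even when $A$ maps the data into the unit sphere and has zero marginal loss.*

*(c) If two of the sets intersect, no learner can guarantee expected clean risk below $\alpha/64$.*

### 4.1. From zero triplet loss to class scores

Put $\tilde x=(x,1)/\sqrt2$ and $\phi_k(x)=\tilde x^{\otimes k}$, so that $\|\phi_k(x)\|\le1$. A function has *degree $k$ and norm at most $\Lambda$* if it equals $\langle w,\phi_k(x)\rangle$ with $\|w\|\le\Lambda$. Under products, degrees add and norm bounds multiply. The constant $1$ has degree $2$ and norm at most $2$.

**Proposition 1.** *For $B$-embeddable data there are functions $h_c:X\to[-1,1]$ of degree $2$ and norm at most $3B^2$, with $h_c\ge\alpha^2/8$ on class $c$ and $h_c\le-\alpha^2/8$ elsewhere.*

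*For every $D\ge1$ there are also functions $\pi_c:X\to[0,1]$ of degree $2D$ and norm at most $(6B^2)^D$ with*

$$|\pi_c(x)-\mathbf 1\{y(x)=c\}|\le\delta:=e^{-D\alpha^4/128}.$$

*Proof.* If class $c$ is empty or is all of $X$, take $h_c=-1$ or $h_c=1$ respectively. Otherwise pick $x_c$ in the class, and let $r$ be the supremum of $\|Ax-Ax_c\|$ over the class. Every input outside the class has $\|Ax-Ax_c\|\ge r+\alpha$. In particular, $r+\alpha\le2$. The function

$$h_c(x)=\frac14\left(\frac{r^2+(r+\alpha)^2}{2}-\|Ax-Ax_c\|^2\right)$$

has the required range and signs. We have $Ax-Ax_c=A'\tilde x$ with $\|A'\|_F^2\le4B^2$, so its norm is at most $(8+4B^2)/4\le3B^2$.

Now let

$$\pi_c=\sum_{j>D/2}\binom Dj\Big(\frac{1+h_c}2\Big)^j\Big(\frac{1-h_c}2\Big)^{D-j}.$$

Hoeffding's inequality gives the error bound. Each factor $(1\pm h_c)/2$ has norm at most $3B^2$, which gives the norm bound. ∎

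**Definition 3.** Scores $s_1,\dots,s_K$ are *dominant* if, for every $x\in X$,

$$s_{y(x)}(x)\ge1+\frac3\sigma\sum_{c\ne y(x)}|s_c(x)|.$$

If $\delta\le\sigma/(8K)$, the scores $s_c=2\pi_c$ are dominant: the left side is at least $7/4$ and the right side is at most $7/4$. Thus there are dominant scores of constant degree and norm $B^{O(1)}$. Neither bound depends on $\epsilon$.

### 4.2. A certificate from affine separation

Our learner forecasts the distribution $z\in\Delta$ of the noisy label. It then predicts the index $c(z)$ of a nearest set $\mathcal N_c$.

It cannot hope to learn the arbitrary function $q(x)$. The danger is that harmless forecast errors on a large class cancel the evidence of a small misclassified class. The next proposition rules this out.

**Proposition 2.** *For an affinely separated model there are explicit vectors $v_c(z)\in\mathbb R^L$ of length at most $1$ with the following property. For all dominant scores, all $x\in X$, all $q\in\mathcal N_{y(x)}$ and all $z\in\Delta$,*

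$$\sum_c s_c(x)\,\langle v_c(z),q-z\rangle\ \ge\ \frac\sigma2\,\mathbf 1\{c(z)\ne y(x)\}.\tag{2}$$

*Proof.* Write $i=c(z)$ and $y=y(x)$. Call $z$ *near* if $\operatorname{dist}(z,\mathcal N_i)<\sigma/2$. If $z$ is near, let $\Pi$ be the orthogonal projection whose kernel is the direction space of $\operatorname{aff}\mathcal N_i$. Otherwise let $\Pi$ be the identity.

Let $v_c(z)$ be the unit vector pointing from $\Pi z$ to the nearest point of $\Pi\mathcal N_c$, or zero if $\Pi z\in\Pi\mathcal N_c$. Put $\psi_c=\langle v_c(z),q-z\rangle$. Since $v_c(z)$ lies in the range of $\Pi$ and $\Pi\mathcal N_y$ is convex,

$$|\psi_c|\le\|\Pi(q-z)\|\le\sqrt2,\qquad \psi_y\ge\operatorname{dist}(\Pi z,\Pi\mathcal N_y).\tag{3}$$

There are three cases.

- If $z$ is not near, then $\psi_y\ge\sigma/2$.
- Suppose $z$ is near and $y\ne i$. The set $\Pi\mathcal N_i$ is a single point. It lies within $\sigma/2$ of $\Pi z$, and at distance at least $\sigma$ from $\Pi\mathcal N_y$. Again $\psi_y\ge\sigma/2$.
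- Suppose $z$ is near and $y=i$. Then $\Pi\mathcal N_y=\{\Pi q\}$, so $\psi_y=\|\Pi(q-z)\|\ge|\psi_c|$ for every $c$.

In every case $|\psi_c|\le(3/\sigma)\psi_y$ for all $c$, and $\psi_y\ge(\sigma/2)\mathbf 1\{i\ne y\}$. Dominance then gives $\sum_cs_c\psi_c\ge\psi_y$. ∎

### 4.3. The learner

It remains to find forecasts that make the left side of (2) small on average, without knowing the scores.

**Proposition 3.** *Let $\Psi(x,z):\mathbb R^L\to\mathcal H$ be given linear maps into a Euclidean space, with operator norm at most $1$. From $T$ examples one can construct a random forecast function $z(\cdot)$ such that, for every fixed $W^*\in\mathcal H$,*

$$\mathbb E\,\big\langle W^*,\Psi(x,z(x))\,(q(x)-z(x))\big\rangle\le\frac{4\|W^*\|}{\sqrt T}.\tag{4}$$

*This takes $\operatorname{poly}(T,L,\dim\mathcal H)$ operations and evaluations of $\Psi$. It can also be done with SQ cost $\operatorname{poly}(T,\dim\mathcal H)$.*

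The proof is in Section A.1.

**Proof of the upper bounds in Theorem 1.** For (a), let $s_c=\langle w_c,\phi_k\rangle$ be dominant scores with $\|w_c\|\le\Lambda$. Define

$$\Psi(x,z)u=K^{-1/2}\big(\langle v_c(z),u\rangle\,\phi_k(x)\big)_{c\in[K]},\qquad W^*=\sqrt K\,(w_c)_{c\in[K]}.$$

Then $\|W^*\|\le K\Lambda$, and the inner product in (4) is the left side of (2). Hence

$$\Pr[c(z(x))\ne y(x)]\le\frac{8K\Lambda}{\sigma\sqrt T}.\tag{5}$$

Section 4.1 gives $k=O(1)$ and $\Lambda=B^{O(1)}$. Since $\dim\mathcal H=K(n+1)^k$, part (a) follows.

For (b), let $\sigma'>0$ be the least distance between two of the sets. Define $v_c(z)$ with $\Pi$ always equal to the identity. If $c(z)\ne y$, then $\operatorname{dist}(z,\mathcal N_y)\ge\sigma'/2$. For $s_c=2\pi_c$ and $\delta\le1/2$, (3) therefore gives

$$\sum_cs_c\psi_c\ge\frac{\sigma'}2\mathbf 1\{c(z)\ne y\}-3K\delta.$$

The error is now at most $8K\Lambda/(\sigma'\sqrt T)+6K\delta/\sigma'$. Taking $D=O(\log(1/\epsilon))$ in Proposition 1 and $T=B^{O(\log(1/\epsilon))}$ makes this at most $\epsilon/9$. ∎

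### 4.4. Retrieval under unknown noise

Retrieval needs no class names, and this lets us drop the knowledge of the noise model. Recall@1 is the probability that a query has the same true class as its nearest neighbor in an independent gallery. Ties are broken by gallery order.

**Proposition 4.** *Suppose the model is affinely separated, but the learner knows only $L$, upper bounds on $K$ and $B$, and positive lower bounds on $\alpha$ and $\sigma$. Treat all of these except $B$ as constants. In time $\operatorname{poly}(n,B,1/\epsilon)$, it can learn an embedding whose expected Recall@1 is at least $1-3\epsilon$ for every gallery size above $\operatorname{poly}(B,1/\epsilon)$.*

*Proof.* The arguments above remain valid with the given bounds in place of the true parameters, so $k$ and $\Lambda$ are known. Partition $\Delta$ into $H=O(\eta^{-L})$ cells of diameter at most $\eta=\sigma\epsilon/(4K\Lambda)$. Let $\bar z$ be a fixed representative of the cell containing $z$. Take

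$$\Psi(x,z)u=e_{\bar z}\otimes\phi_k(x)\otimes u,\qquad W^*=\sum_{\bar z}\sum_c e_{\bar z}\otimes w_c\otimes v_c(\bar z).$$

The map $\Psi$ does not involve the noise model, and $\|W^*\|\le\sqrt H K\Lambda$. By (2) at $\bar z$, the inner product in (4) is at least $(\sigma/2)\mathbf 1\{c(\bar z)\ne y\}-K\Lambda\eta$. So $T\ge H(16K\Lambda/(\sigma\epsilon))^2$ gives $\Pr[c(\bar z(x))\ne y(x)]\le\epsilon$.

Output $g(x)=e_{\bar z(x)}$. A gallery of size $G\ge H/\epsilon$ misses the query's cell with probability at most $H\max_{a\in[0,1]}a(1-a)^G\le\epsilon$. Otherwise the retrieved input is an independent draw from that cell. The query and the retrieved input each have a class other than $c(\bar z)$ with overall probability at most $\epsilon$. ∎

### 4.5. Lower bounds

Suppose the sets are disjoint and $q^*\in\mathcal N_j\cap\operatorname{aff}\mathcal N_i$ for some $i\ne j$. Choose $z_0$ in the relative interior of $\mathcal N_i$, and put $v=q^*-z_0$. For some $t_0\in(0,1)$,

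$$z_0+v\in\mathcal N_j,\qquad z_0+tv\in\mathcal N_i\quad\text{whenever }|t|\le t_0.\tag{6}$$

Small changes of the noise on class $i$ can therefore cancel the signal from class $j$.

**Definition 4.** Let $P=\operatorname{Bernoulli}(\rho)^m$ with $0<\rho\le1/2$. A *hidden class of order $D$* consists of a distribution $\mu\le2P$ on $\{0,1\}^m$, a set $\Omega$ of mass $\epsilon_0=\mu(\Omega)\in(0,1/2]$, and a function $t$ such that:

- $t=1$ on $\Omega$, and $|t|\le t_0$ elsewhere;
- the signed measures $\mu-P$ and $t\mu$ annihilate all polynomials of degree at most $D$.

To plant a hidden class, split $n=mN$ coordinates into $m$ blocks of size $N$. Let $S$ contain one coordinate from each block. Draw $\xi_S\sim\mu$, and draw all other bits of $\xi$ independently from $\operatorname{Bernoulli}(\rho)$. The class is $j$ if $\xi_S\in\Omega$, and $i$ otherwise. The label distribution is $z_0+t(\xi_S)v$, which is admissible by (6).

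**Proposition 5.** *Let $N\ge(48m/\alpha)^2\rho^{-3}$ and $\Gamma=2(1+1/t_0)$. An SQ learner whose expected clean risk is below $\alpha\epsilon_0/16$ for every $S$ has cost at least $N^{D+1}/(4\Gamma^b)$.*

The proof is in Section A.2. We now construct a hidden class that is far from all other inputs in a linear embedding.

**Proof of the lower bound in Theorem 1(b).** Fix an integer $M$ with $4/\sqrt M\le\beta-\alpha$, which forces $M>8$. Let $m=MD$ and $\rho=2^{-M-2}$. Identify points of the cube with subsets of $[m]$, and define the signed measure

$$\zeta_a(a')=\sum_{I:\ a'\subseteq I\subseteq a,\ |I|\le D}(-1)^{|I|-|a'|}.$$

By Möbius inversion, $\zeta_a$ and the point mass $\delta_a$ agree on polynomials of degree at most $D$. The measure $\zeta_a$ is supported on subsets $a'\subseteq a$ of size at most $D$, and $|\zeta_a(a')|\le2^{|a|-|a'|}$. Set

$$\epsilon_0=\frac{t_0}4\Big(\frac\rho2\Big)^m,\qquad \nu=\epsilon_0(\delta_{[m]}-\zeta_{[m]}),\qquad \mu=P+\sum_{|a|>2D}P(a)(\zeta_a-\delta_a)+\nu .$$

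Both $\nu$ and $\mu-P$ annihilate polynomials of degree at most $D$. For $|a'|\le D$,

$$\sum_{|a|>2D}P(a)|\zeta_a(a')|\le P(a')\,2^m(4\rho)^{D+1}\le\frac{P(a')}4,\qquad |\nu(a')|\le\epsilon_02^m\le\frac{t_0P(a')}4.$$

Hence $P/2\le\mu\le3P/2$ on points of weight at most $2D$. Elsewhere $\mu$ vanishes, except that $\mu([m])=\epsilon_0\le P([m])$. So $\Omega=\{[m]\}$ and $t=\nu/\mu$, extended by zero off the support of $\mu$, give a hidden class of order $D$.

Plant it with $N=\lfloor B\rfloor$, and use the input $x=(2\xi-\mathbf 1)/\sqrt n$. The linear map $Ax=(2\xi_S-\mathbf 1)/\sqrt m$ sends the data into the unit sphere. It has $\|A\|_F=\sqrt{mN}\le B$ once $B\ge m$.

Two inputs of class $i$ differ in at most $4D$ coordinates of $S$, so their distance is at most $4/\sqrt M\le\beta-\alpha$. Class $j$ maps to one point. Distances between the classes are at least $2\sqrt{1-2/M}\ge\alpha+\beta$. Both clean losses therefore vanish.

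Finally, take the largest $D$ with $\alpha\epsilon_0/16>\epsilon$. Then $D$ and $m$ are $\Theta(\log(1/\epsilon))$. Proposition 5 applies when $B\ge C\log^2(1/\epsilon)$, and gives the claimed cost. ∎

**Proof of Theorem 1(c).** Let $x$ be uniform on $\{\pm1\}^2/\sqrt2$, and give every input the same label distribution in $\mathcal N_i\cap\mathcal N_j$. The class may be determined by the first coordinate or by the second. Both cases are $2$-embeddable and produce the same observations.

The triplet with signs $(++,+-,-+)$ is valid in the first case. With its last two entries swapped, it is valid in the second. For any embedding, these two losses sum to at least $2\alpha$. So do the two marginal losses of the pair $(++,+-)$. Each of these tuples has probability at least $1/64$, so one of the two expected risks is at least $\alpha/64$. ∎

## 5. Embedding learning under uniform flips

The exponent in Theorem 1(a) depends on $\alpha$ and on the noise model. We remove this dependence for the direct input-dependent extension of the model analyzed in [1]. Here $\hat y=y(x)$ with probability $1-p(x)$, and each wrong label has probability $p(x)/(K-1)$. The function $p(x)\le\bar p<1-1/K$ is arbitrary. Put $\lambda=1-K\bar p/(K-1)>0$.

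**The algorithm.** Fix features $\phi(x)$ of length at most $1$. Maintain a matrix $W$ with $K$ rows, initially zero. On input $x$:

1. Compute $a=W\phi(x)$. Split the classes into the groups $\{c:a_c>0\}$ and $\{c:a_c\le0\}$.
2. If a group has exactly one member, predict that class. Otherwise predict class $1$.
3. Arrange each group with at least two members in a directed cycle. For each edge $(i,j)$, choose $\theta_{ij}\in[0,1]$ with $\theta_{ij}a_i=(1-\theta_{ij})a_j$.
4. After observing $\hat y$, add to $W$ the matrix

$$V=\sum_{(i,j)}\big(\mathbf 1\{\hat y=i\}-\mathbf 1\{\hat y=j\}\big)\big(\theta_{ij}e_i-(1-\theta_{ij})e_j\big)\phi(x)^\top .$$

Step 3 is possible because $a_i$ and $a_j$ never have opposite signs. Step 2 is unambiguous because two singleton groups cannot cover $K\ge3$ classes. The algorithm uses no information about the noise rate.

**Theorem 2.** *Let $K\ge3$. Suppose a matrix $U$ satisfies $(U\phi(x))_c\ge\gamma$ for $c=y(x)$ and $(U\phi(x))_c\le-\gamma$ otherwise, where $\gamma>0$. Over $T$ rounds, even with adaptively chosen inputs and noise rates, the expected number of mistakes against the true classes is at most*

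$$\frac{\|U\|_F\sqrt T}{\lambda\gamma}.$$

*In particular, $B$-embeddable data can be learned to expected clean risk $\epsilon$ from $O\big(KB^4/(\alpha^4\lambda^2\epsilon^2)\big)$ examples, with $O(Kn^2)$ operations per example.*

*Proof.* The choice of $\theta_{ij}$ gives $\langle W,V\rangle=0$. At most two edges contain $\hat y$, so $\|V\|_F\le2$. The final matrix therefore has norm at most $2\sqrt T$.

Condition on the past, the current input and its noise rate. The label factor of edge $(i,j)$ has mean

$$\lambda(x)\big(\mathbf 1\{y=i\}-\mathbf 1\{y=j\}\big),\qquad \lambda(x)=1-\frac{Kp(x)}{K-1}\ge\lambda.$$

With $h=U\phi(x)$, the quantity $\theta_{ij}h_i-(1-\theta_{ij})h_j$ is at least $\gamma$ if $y=i$, and at most $-\gamma$ if $y=j$. Each edge containing $y$ thus contributes at least $\lambda\gamma$ to $\mathbb E\langle U,V\rangle$. Every other edge contributes zero.

On a mistake, $y$ is not alone in its group, so it lies on two edges. Summing over rounds gives

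$$2\lambda\gamma\,\mathbb E[\text{mistakes}]\le\mathbb E\langle U,W_{\rm final}\rangle\le2\|U\|_F\sqrt T.$$

For embeddable data, Proposition 1 supplies $\phi=\phi_2$, $\gamma=\alpha^2/8$ and $\|U\|_F\le3B^2\sqrt K$. Output the prediction rule of a uniformly random round, and convert it to an embedding as in Section 3.1. ∎

Both restrictions are necessary. At $\bar p=1-1/K$, Theorem 1(c) applies. For $K=2$ and $0<\bar p<1/2$, the two segments are collinear and Theorem 1(b) applies.

This result is not an instance of unbiased loss correction. For $\bar p>0$, the sets $\mathcal N_j$ with $j\ne c$ span $\mathbb R^K$. So no nonzero function of the label has mean zero on all classes other than $c$.

## 6. Small margins under label noise

Theorem 1 holds the margin $\alpha$ fixed. We now let the margin vary and ask only that the true class have the largest score, as in nearest-proxy classification. The data are *$\gamma$-linear*, for $\gamma\le1/2$, if there are vectors $u_c$ of length at most $1/2$ with $\langle u_{y(x)}-u_c,x\rangle\ge\gamma$ for all $x\in X$ and $c\ne y(x)$.

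**Theorem 3.** *Fix a noise model with pairwise disjoint sets. Consider reaching expected error $\epsilon$ against the true classes on all $\gamma$-linear data.*

*(a) If the model is affinely separated, $(1/\gamma)^{O(\log(1/\gamma))}/\epsilon^2$ examples suffice. The time and SQ cost are $(n/\gamma)^{O(\log(1/\gamma))}\operatorname{poly}(1/\epsilon)$.*

*(b) Otherwise, for small $\gamma$ and some $\epsilon=\Theta(\gamma^{1/8})$, every SQ learner with constant batch size has cost $\exp(\Omega(\gamma^{-1/4}))$, already in dimension $O(\gamma^{-3/2})$.*

Part (a) uses the fact that dominance is a relative condition, which lets us clear the denominators of rational approximations. The proof is in Section A.3.

## 7. Discussion

**Exact noise thresholds.** For a confusion pattern $Q$ with rows in $\Delta$ and zero diagonal, let $\mathcal N_c=\{(1-p)e_c+pQ_c:0\le p\le\bar p\}$ with $\bar p>0$. Theorem 1 reduces the question of tolerable rates to intersecting lines. The last row of the table instead uses $\mathcal N_c=\{q:q_c\ge1-\bar p\}$.

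| Wrong labels | Polynomial | Quasi-polynomial | Impossible |
|---|---|---|---|
| Uniform, $K\ge3$ | $\bar p<1-1/K$ | never | $\bar p\ge1-1/K$ |
| Uniform, $K=2$ | never | $\bar p<1/2$ | $\bar p\ge1/2$ |
| Next class in a cycle, $K\ge3$ | never | $\bar p<1$ | $\bar p=1$ |
| Next or previous with odds $3:1$, $K=3$ | $\bar p<4/13$ | $4/13\le\bar p<12/13$ | $\bar p\ge12/13$ |
| Generic $Q$, $K\ge4$ | all $\bar p\le1$ | never | never |
| Arbitrary | never | $\bar p<1/2$ | $\bar p\ge1/2$ |

For uniform flips with $K\ge3$, the lines meet only at the uniform distribution. In the $3:1$ example, the lines of classes $1$ and $2$ meet at $(1,9,3)/13$. They reach it at rates $12/13$ and $4/13$, and the other pairs follow by symmetry. For generic $Q$, rows $i$ and $j$ are linearly independent outside the coordinates $i,j$, so the lines never meet.

Every class-conditional model with distinct rows is also in the polynomial case, even when its matrix is singular.

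**Deep embeddings.** The upper bounds of Theorem 1 extend to embeddings $F(Ax)$ with zero triplet loss. Here $A$ obeys the same norm bounds and has a fixed number of rows, and $F$ is an unknown network of any depth with fixed Lipschitz constant $\kappa$.

To see this, note that the images $AX_c$ of the classes are $\alpha/\kappa$ apart. The functions $u\mapsto\max\{\frac12-\frac\kappa\alpha\operatorname{dist}(u,AX_c),-\frac12\}$ are uniformly bounded and Lipschitz on the unit ball. By the Arzelà–Ascoli and Weierstrass theorems, one finite list of polynomials approximates all such functions within $1/4$. This gives functions $h_c$ of constant degree, norm $B^{O(1)}$ and margin $1/4$. The rest of the proof is unchanged.

**Networks and mining.** The recovered classifier can also relabel the data. If its error is $\eta$, relabeling changes the expectation of any $[0,1]$-valued loss on $b$ independent examples by at most $b\eta$. This holds for all networks and all mining rules within the batch. A minimizer of the relabeled risk is therefore within $2b\eta$ of the best clean risk in its model class.

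**Limitations.** The guarantees concern the learners above, rather than direct minimization of the noisy triplet loss. They assume that the clean classes are separable. The exponent in Theorem 1(a) is large, and the computational lower bounds apply to SQ algorithms. We do not know whether Theorem 3(a) can be made polynomial.

## 8. Conclusion

For separable data, disjointness of the noise sets decides whether an embedding can be learned. Affine separation decides whether it can be learned at polynomial SQ cost. The noise rate alone decides neither: some confusion patterns are tractable at every rate, while others are hard at every positive rate. It remains to find the optimal exponents and to treat classes that overlap.

## A. Supplementary Material

### A.1. Proof of Proposition 3

Given $W\in\mathcal H$, put $\eta=1/(1+\|W\|^2)$ and $J=\lceil2/\eta\rceil$. For an input $x$, start at the center $z^1$ of $\Delta$ and iterate

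$$z^{r+1}=\operatorname{Proj}_\Delta\big(z^r+\eta\,\Psi(x,z^r)^\top W\big).$$

For every $q\in\Delta$,

$$\|z^{r+1}-q\|^2\le\|z^r-q\|^2-2\eta\langle W,\Psi(x,z^r)(q-z^r)\rangle+\eta^2\|W\|^2.$$

Summing and using $\|z^1-q\|^2\le2$ gives

$$\frac1J\sum_{r=1}^J\langle W,\Psi(x,z^r)(q-z^r)\rangle\le\frac1{\eta J}+\frac{\eta\|W\|^2}2\le1.\tag{7}$$

Start with $W_1=0$. In round $t$, run this iteration for $W_t$ and $x_t$, and let $z_t$ be uniform among $z^1,\dots,z^J$. Update

$$W_{t+1}=W_t+\Psi(x_t,z_t)(e_{\hat y_t}-z_t).$$

The increment has squared length at most $2$. By (7), $\mathbb E\|W_{t+1}\|^2\le\mathbb E\|W_t\|^2+4$. Hence $\|\mathbb EW_{T+1}\|\le2\sqrt T$.

Choose $t$ uniformly, then choose $r$ uniformly, and output the map $x\mapsto z^r$ defined by $W_t$. The left side of (4) equals $\langle W^*,\mathbb EW_{T+1}\rangle/T$, which proves (4). Since $\|W_t\|\le\sqrt2T$, we always have $J=O(T^2)$.

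For the SQ version, let $G_t$ be the expected increment given $W_t$. Estimate it coordinate by coordinate to Euclidean accuracy $1/(2T)$, and add the estimate to $W_t$. Each estimate has length at most $2$, so $\|W_t\|\le2T$. By (7), its inner product with $W_t$ is at most $2$. Thus $\|W_{T+1}\|^2\le8T$, and $\|\sum_tG_t\|\le\sqrt{8T}+1/2\le4\sqrt T$. The same output rule gives (4). ∎

### A.2. Proof of Proposition 5

In the *null distribution*, all bits are independent $\operatorname{Bernoulli}(\rho)$, and the label is independent of them with law $z_0$. Write $\mathbb E_0$ for its expectation and $\mathbb E^S$ for the planted one. Choose $S$ uniformly. In a tuple of examples, a *column* is the list of their bits at one coordinate.

**Queries rarely reveal $S$.** By (6), $|v_l|\le z_{0,l}/t_0$ for every label $l$. The likelihood ratio of one example is

$$\frac{\mu(\xi_S)}{P(\xi_S)}\Big(1+t(\xi_S)\frac{v_{\hat y}}{z_{0,\hat y}}\Big)\le\Gamma.$$

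The ratio $\mathcal L_S$ for a batch therefore satisfies $\mathbb E_0\mathcal L_S^2\le\Gamma^b$. It depends only on the labels and the columns in $S$. By Definition 4, its conditional mean given the labels and any $D$ columns is $1$.

For a query $F$, take the orthogonal Efron–Stein decomposition $F=\sum_{I\subseteq[n]}F_I$ in the columns, with the labels held fixed. Only components with $I\subseteq S$ and $|I|>D$ correlate with $\mathcal L_S-1$. By Cauchy–Schwarz,

$$(\mathbb E^SF-\mathbb E_0F)^2\le\Gamma^b\sum_{I\subseteq S,\ |I|>D}\mathbb E_0F_I^2.$$

Since $\Pr[I\subseteq S]\le N^{-|I|}$, the average of this bound over $S$ is at most $\Gamma^bN^{-D-1}$.

Suppose the cost is below $N^{D+1}/(4\Gamma^b)$. Fix the learner's randomness, and answer every query with its null value. This determines the queries and an output $g$, independently of $S$. By Markov's inequality and a union bound, all these answers are valid for at least $3/4$ of the sets $S$.

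**A fixed embedding fails for most $S$.** Let $F\in[0,3]$ be a function of three inputs. Under the null distribution, its centered conditional means given single columns are orthogonal. Their squared norms sum to at most $4$. Every value of a column has probability at least $\rho^3$. So fixing a random column of one block to a prescribed value changes the mean of $F$ by at most $2/\sqrt{N\rho^3}$ in expected absolute value.

Apply this to the $m$ blocks in turn. Fixing the columns of $S$ to any prescribed pattern changes the mean by at most $2m/\sqrt{N\rho^3}\le\alpha/24$ in expected absolute value.

In the planted distribution, condition on the classes of the inputs. The pattern on $S$ then has a law that does not depend on $S$, and the other columns keep their null law. The same bound therefore applies to these conditional means.

Apply it to three losses of $g$: to $l_{\rm tri}$ given classes $(i,i,j)$, to $l^+$ given $(i,i)$, and to $l^-$ given $(i,j)$. By Markov's inequality, for at least $3/4$ of the sets $S$, all three conditional means are within $\alpha/2$ of their null means.

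By symmetry and Jensen's inequality, $\mathbb E_0l_{\rm tri}\ge\alpha$. Also $l^++l^-\ge2\alpha$ pointwise. Each of the three class patterns has probability at least $\epsilon_0/4$. For these $S$, both clean risks are therefore at least $\alpha\epsilon_0/8$.

**Conclusion.** Use the oracle that returns the null value whenever that value is valid. For at least half of the sets $S$, the learner outputs $g$ and has risk at least $\alpha\epsilon_0/8$. Averaging over its randomness shows that some $S$ has expected risk at least $\alpha\epsilon_0/16$, a contradiction. ∎

### A.3. Proof of Theorem 3

**(a)** Let $\ell=\lceil\log_2(1/\gamma)\rceil$. Choose a constant integer $r$ with $K9^{-r}\le\sigma/(8K)$, and define

$$F(u)=\prod_{a=0}^{\ell}(u+2^{-a})^{2r}.$$

For $u\in[\gamma,1]$, all ratios $|u-2^{-a}|/(u+2^{-a})$ are at most $1$, and one is at most $1/3$. Hence $F(-u)\le9^{-r}F(u)$. For every real $u$, we also have $F(u)+F(-u)\ge F(0)=2^{-r\ell(\ell+1)}$.

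Put $F_{ij}=F(\langle u_i-u_j,x\rangle)$ and

$$\pi_c=\prod_{j\ne c}\frac{F_{cj}}{F_{cj}+F_{jc}},\qquad Z=\prod_{i<j}\frac{F_{ij}+F_{ji}}{F(0)}\ge1.$$

Each $\pi_c$ is within $\sigma/(8K)$ of the indicator of class $c$. So the scores $2\pi_c$ are dominant, and so are $s_c=2Z\pi_c$.

The denominators of $\pi_c$ cancel in $s_c$. Up to the factor $2F(0)^{-\binom K2}$, each $s_c$ is a sum of at most $2^{K^2}$ products. Each product has $k=2r(\ell+1)\binom K2$ factors of degree $1$ and norm at most $2$. The scores thus have degree $O(\ell)$ and norm $2^{O(\ell^2)}$. Inequality (5) and Proposition 3 prove the claim.

**(b)** Keep the notation of (6). Take $m$ even, $\rho=1/2$ and $\mu=P$. Put $\chi_r=2a_r-1$ and $w(a)=\frac12\sum_r\chi_r$, which is an integer. Let $\Omega=\{w=0\}$, so that $\epsilon_0=\Theta(m^{-1/2})$. With $\omega_0=t_0/2$, define

$$t_1(a)=\frac1{\pi-\omega_0}\int_{\omega_0}^{\pi}\cos(\omega w(a))\,d\omega.$$

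This equals $1$ on $\Omega$. Elsewhere $|t_1|\le\omega_0/(\pi-\omega_0)\le t_0/4$.

We have $e^{\mathrm i\omega w}=\prod_r\big(\cos\frac\omega2+\mathrm i\chi_r\sin\frac\omega2\big)$. So the part $t_2$ of $t_1$ of Fourier degree at most $D$ satisfies

$$\|t_2\|_\infty\le\big(\cos(\omega_0/2)\big)^{m-D}\sum_{d\le D}\binom md.$$

This is at most $t_0/4$ for large $m$ and $D=\lfloor c_0m\rfloor$, if the constant $c_0>0$ is small enough. By symmetry, $t_2$ is constant on $\Omega$. Hence $t=(t_1-t_2)/(1-t_2|_\Omega)$ gives a hidden class of order $D$.

Plant it with the least $N=\Theta(m^2)$ allowed by Proposition 5. Use $\phi_2(x)$ as the input, where $x=(2\xi-\mathbf 1)/\sqrt n$. The function $\frac12-w(\xi_S)^2$ is linear in this input and has norm at most $nm$. It equals $1/2$ on class $j$, and is at most $-1/2$ on class $i$.

Let $u_j$ be its coefficient vector divided by $2nm$. Put $u_i=-u_j$, and set the other vectors to zero. The margin is at least $1/(4nm)=\Theta(m^{-4})$, and the dimension is $(n+1)^2=O(m^6)$.

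Choose the largest even $m$ with $1/(4nm)\ge\gamma$, so that $m=\Theta(\gamma^{-1/4})$. A classifier with expected error below $\alpha\epsilon_0/144=\Theta(\gamma^{1/8})$ gives an embedding with expected risk below $\alpha\epsilon_0/16$. By Proposition 5, this requires cost at least $N^{c_0m}/(4\Gamma^b)$. ∎
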